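# Forbidden Minors for the Integrality of All Minimum Cycle Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted graph can have many minimum cycle bases, and the one returned by an algorithm depends on how ties are broken. Riccardi and Lindner call a graph *opt-in* if, for every weight function, some minimum directed cycle basis is integral. We determine the graphs on which all of them are integral. Weights are nonnegative, and no cycle has weight zero.

First, we prove that these are exactly the graphs with no minor isomorphic to $K_6$, to $K_{3,4}$, or to $K_{4,4}$ minus two disjoint edges. The same three minors characterize the graphs whose minimum cycle bases do not depend on the field.

Second, we show that for 3-connected graphs these minors also decide whether all minimum cycle bases are weakly fundamental. A graph on 16 vertices shows that the connectivity assumption is needed.

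*Keywords:* minimum cycle basis, integral cycle bases, weakly fundamental cycle bases, forbidden minors, projective plane

## 1 Introduction

The cycle formulation of periodic event scheduling requires an integral cycle basis, and benefits from a short one [11]. The standard algorithms for minimum cycle bases work over a field [9], and their output need not be integral [12]. It is therefore useful to know on which graphs integrality is automatic.

Riccardi and Lindner [16] introduced the *opt-in* graphs, which have an integral minimum directed cycle basis for every weight function. They show that this class is minor-closed and contains $K_n$ exactly for $n\le7$. They also find several of its forbidden minors by computer, but the full list is unknown. On an opt-in graph, a greedy algorithm returns an integral basis provided that it breaks ties lexicographically. This proviso matters: $K_6$ is opt-in, yet with unit weights it has a non-integral minimum cycle basis.

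We ask on which graphs *every* minimum cycle basis is integral. On such a graph one may use any algorithm, and may choose among the optima by any secondary criterion. We are not aware of an earlier treatment of this question. The closest results concern planar graphs, whose minimum cycle bases are weakly fundamental, and hence integral, by work of Leydold and Stadler [10]; see also [1]. Without the minimality requirement, Hartvigsen and Zemel [8] found the forbidden minors for the graphs in which every undirected cycle basis is weakly fundamental.

The answer is a list of three forbidden minors (Theorem 4.5). For 3-connected graphs, the same list marks exactly how far the theorem of Leydold and Stadler extends (Theorem 5.9).

Several tools come from earlier work. Consistent shortest paths are used as in [1, 7]. Böhme's lemma [3] was used to embed 2-complexes in space by Matoušek, Tancer and Wagner [15], and our gluing step resembles Brylawski's gluing of regular matroids [4]. Comparing the weight of a basis with twice the total edge weight goes back to [10]. Graphs without a $K_{3,4}$ minor have been studied through the projective plane by Maharry and Slilaty [14] and by Lo [13]. We follow that approach in Section 5.2, without using their classifications.

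Section 2 fixes notation, and Section 3 presents the three obstructions. In Section 4 we show that there are no others. Section 5 treats weakly fundamental bases, and Section 6 lists open questions.

## 2 Preliminaries and basic notions

Graphs are finite and may have loops and parallel edges, except that 3-connected graphs are simple. We fix an orientation of $G$ and identify a walk with its signed incidence vector in $\mathbb Z^{E(G)}$. The cycles generate the *cycle lattice* $Z(G)$, of rank $\mu(G)$. A subgroup $N\subseteq Z(G)$ is *saturated* if $Z(G)/N$ is torsion-free.

A *cycle basis over a field* $\mathcal K$ is a set $\mathcal B$ of cycles that forms a basis of $Z(G)\otimes\mathcal K$. It is *directed* for $\mathcal K=\mathbb R$ and *undirected* for $\mathcal K=\mathbb F_2$. It is *integral* if it generates $Z(G)$. It is *weakly fundamental* if it can be ordered so that each cycle has an edge lying in no earlier cycle. Weakly fundamental bases are integral, and integral bases are undirected [9]. We write $c_{\mathcal B}(e)$ for the number of cycles of $\mathcal B$ through $e$.

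A weight function $w\ge0$ is *admissible* if every cycle has positive weight. The weight of a basis is the sum of the weights of its cycles. Unless a field is named, *minimum cycle basis* means minimum directed cycle basis.

**Definition 2.1 (strongly opt-in).** A graph is *strongly opt-in* if, for every admissible weight function, every minimum cycle basis is integral.

Cycles of weight zero are excluded because for $w=0$ every basis is minimum. Edges of weight zero are allowed, as in [16], and correspond to contractions.

Let $L_{<t}(G)$ and $L_{\le t}(G)$ be the subgroups generated by the cycles of weight less than $t$ and at most $t$, respectively. We write $d$ for the distance in $G$. A cycle is *isometric* if it contains a shortest path between any two of its vertices.

**Observation 2.2.** Let $w>0$.

1. A closed walk of weight at most $t$ lies in $L_{<t}$, unless it is a cycle of weight $t$.
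2. A cycle of weight $t$ outside $L_{<t}$ is isometric, since a shortcut splits it into two lighter closed walks.
3. By the greedy algorithm, a set of cycles is a minimum basis over $\mathcal K$ if and only if, for each $t$, its members of weight $t$ form a basis of $\operatorname{span}_{\mathcal K}L_{\le t}/\operatorname{span}_{\mathcal K}L_{<t}$.

For a subgraph $\Sigma$, a *$\Sigma$-path* has its two ends in $\Sigma$ and shares no other vertex and no edge with $\Sigma$. A *bridge* of $\Sigma$ is either an edge outside $\Sigma$ with all ends in $\Sigma$, or a component of $G-V(\Sigma)$ together with its edges to $\Sigma$. A *$\Delta Y$-exchange* deletes the edges of a triangle and joins a new vertex to its three vertices.

## 3 Three obstructions to integrality

Let $Q$ be the complete bipartite graph on $\{x,y,z,z'\}$ and $\{1,2,3,4\}$ with the edges $z4$ and $z'3$ removed. Put
$$\mathcal Y:=\{K_6,\ K_{3,4},\ Q\}.$$

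**Example 3.1.** The following cycles are the faces of embeddings in the projective plane.

| Graph | Faces |
|---|---|
| $K_6$ | $123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246$ |
| $K_{3,4}$ | $x1y2,\ x3y4,\ x2z3,\ y1z3,\ x1z4,\ y2z4$ |
| $Q$ | $x1y2,\ x3y4,\ x2z3,\ y1z3,\ x1z'4,\ y2z'4,\ z1z'2$ |

Each row has $\mu$ cycles. They generate a subgroup of index two, because the first homology group of the projective plane is $\mathbb Z/2$. All of them are shortest cycles. So for unit weights each row is a minimum cycle basis that is not undirected.

No member of $\mathcal Y$ is a minor of another. Counting vertices and edges leaves only $K_{3,4}$ in $Q$ to be excluded. It is not a subgraph of $Q$. A minor that needed the contraction of an edge would have a 4-cycle lifting to a 5-cycle, but $Q$ is bipartite.

**Lemma 3.2.** *Let $w$ be admissible and $w(e)=0$. Over every field, the isomorphism $Z(G)\to Z(G/e)$ induces a bijection between minimum cycle bases.*

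*Proof.* Every cycle of $G/e$ is the image of a cycle of $G$ of the same weight. Any other cycle of $G$ passes through both ends of $e$ without using $e$. It is then the sum of two lighter cycles, and lies in no minimum basis. ∎

**Proposition 3.3.** *If $G$ has a minor in $\mathcal Y$, then for some admissible weights it has a minimum cycle basis that is not undirected.*

*Proof.* Start from Example 3.1 and undo the minor operations one at a time. Give an uncontracted edge weight zero. This keeps the weights admissible, and Lemma 3.2 applies. Give a restored edge a weight larger than the total weight so far. The old basis, together with a shortest cycle through the new edge if there is one, is then minimum. It is still dependent modulo 2. ∎

## 4 Characterization of strongly opt-in graphs

Until Theorem 4.5, let $G$ have no minor in $\mathcal Y$, and fix $w>0$ and $t>0$. Our goal is the following property.

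> **(S)** For every set $\mathcal S$ of cycles of weight $t$, the subgroup $L_{<t}+\langle\mathcal S\rangle$ is saturated.

Suppose that $d(u,v)=t/2$. Two shortest $u$-$v$-paths are *equivalent* if their difference lies in $L_{<t}$. Inequivalent paths are internally disjoint, by Observation 2.2(1). We call $\{u,v\}$ a *crowded pair* if there are at least four equivalence classes.

### 4.1 Graphs without a crowded pair

**Lemma 4.1.** *Let $\mathcal C$ be a set of cycles of $G$, any two of which have connected or empty intersection. Then $\langle\mathcal C\rangle$ is saturated.*

*Proof.* An embedding of a graph in $S^3$ is *flat* if each cycle bounds an open disc disjoint from the graph. A graph has a flat embedding if and only if it has no minor in the Petersen family [20]. This family consists of $K_6$, $K_{3,3,1}$, and five graphs obtained from them by $\Delta Y$-exchanges.

Both $K_{3,3,1}$ and the result of one exchange on $K_6$ contain $K_{3,4}$. Further exchanges preserve a $K_{3,4}$ minor, since a minimal model of it uses at most two edges of any triangle. Thus every member of the family has a minor in $\mathcal Y$, and $G$ has a flat embedding.

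Böhme's lemma ([3]; see [19, (2.1)]) states that, in a flat embedding, cycles with pairwise connected or empty intersections bound pairwise disjoint open discs that avoid the graph. Adding these discs to $G$ gives a complex $X\subset S^3$ with $H_1(X)=Z(G)/\langle\mathcal C\rangle$. The torsion of $H_1(X)$ is isomorphic to that of $H^2(X)$. By Alexander duality, $H^2(X)\cong\widetilde H_0(S^3\setminus X)$, which is free. ∎

**Lemma 4.2.** *If there is no crowded pair, then (S) holds.*

*Proof.* Perturb $w$ to $\hat w>0$ so that distinct edge sets have distinct weights and strict inequalities between weights of edge sets are preserved. Let $P_{xy}$ be the $\hat w$-shortest $x$-$y$-path.

Let $\mathcal C_0$ consist of the cycles of weight less than $t$ that contain $P_{xy}$ for any two of their vertices $x,y$. Any other cycle of weight less than $t$ is the sum of two $\hat w$-lighter closed walks. By induction, $\mathcal C_0$ generates $L_{<t}$.

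Discard the members of $\mathcal S$ that lie in $L_{<t}$. Replace each remaining member by the $\hat w$-lightest cycle in its coset modulo $L_{<t}$. The new cycles still have weight $t$, and each of them, say $C$, satisfies:

> $(*)$ If $A$ is a subpath of $C$, and $P$ is a path with the same ends and $A-P\in L_{<t}$, then $\hat w(A)\le\hat w(P)$.

Otherwise, replacing $A$ by $P$ gives a $\hat w$-lighter closed walk of weight at most $t$ in the same coset. It is a cycle by Observation 2.2(1), contrary to the choice of $C$.

Let $x,y\in C$ with $d(x,y)<t/2$. Since $C$ is isometric, its shorter arc $A$ between $x$ and $y$ satisfies $A-P_{xy}\in L_{<t}$. So $A=P_{xy}$ by $(*)$.

Now suppose that two cycles of $\mathcal C_0\cup\mathcal S$ have vertices $u,v$ in different components of their intersection. By the above, $d(u,v)\ge t/2$. Hence both cycles belong to $\mathcal S$, and their four arcs between $u$ and $v$ are distinct shortest paths of weight $t/2$. By $(*)$, each arc is the $\hat w$-lightest path in its class. So $\{u,v\}$ is crowded, a contradiction. Lemma 4.1 therefore applies to $\mathcal C_0\cup\mathcal S$. ∎

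### 4.2 Decomposition at a crowded pair

Let $\{u,v\}$ be crowded, and let $P_1,\dots,P_k$ represent all its classes, so that $k\ge4$. Put $\Theta:=\bigcup_iP_i$ and $\Theta_I:=\bigcup_{i\in I}P_i$. The cycles of $\Theta$ are the cycles $P_i-P_j$. They have weight $t$ and are isometric in $G$.

**Lemma 4.3 (Decomposition).** *There are sets $I\subseteq\{1,\dots,k\}$ of size two or three, and subgraphs $G_I$ with $G_I\cap\Theta=\Theta_I$, such that:*

1. *the inclusions induce an isomorphism $\bigoplus_I Z(G_I)/Z(\Theta_I)\cong Z(G)/Z(\Theta)$;*
2. *$L_{<t}(G)=\sum_I L_{<t}(G_I)$;*
3. *every cycle of weight $t$ outside $L_{<t}(G)$ is congruent modulo $L_{<t}(G)$ to a cycle of weight $t$ in some $G_I$.*

*Proof.* The *type* of a bridge of $\Theta$ is the set of indices $i$ for which it contains an inner vertex of $P_i$. Contract the interior of each path and of each bridge to a vertex. A type of size at least four then gives a $K_{3,4}$ minor, with $u$, $v$ and the bridge on one side. Two types of size three that share exactly two indices give a $Q$ minor, with $u$, $v$ and the two bridges on one side.

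Let $I$ range over the maximal sets among all types and all two-element subsets of $\{1,\dots,k\}$. By the above, these sets have size two or three, and each pair of indices lies in exactly one of them. Assign each bridge to one set $I$ containing its type. Let $G_I$ consist of $\Theta_I$ and the bridges assigned to $I$.

(1) Restrict an element of $Z(G)$ to the bridges assigned to $I$. Since $\Theta_I$ is connected and contains their attachments, the restriction can be completed within $\Theta_I$ to an element of $Z(G_I)$. The completion is unique modulo $Z(\Theta_I)$. This defines the inverse map.

(2) A cycle with at most one vertex in $\Theta$ lies in a single bridge. Any other cycle $C$ consists of edges of $\Theta$ and of $\Theta$-paths. Each such path $R$ lies in some $G_I$, and $\Theta_I$ contains a shortest path $\bar R$ of $G$ with the same ends. We have
$$w(\bar R)\le\min\{w(R),\ w(C)-w(R)\}.$$
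If $w(C)<t$, then $R-\bar R\in L_{<t}(G_I)$. Replacing every $R$ by $\bar R$ leaves a closed walk in $\Theta$ of weight less than $t$, whose vector is zero.

(3) Let $w(C)=t$ and $C\notin L_{<t}(G)$. Again we may assume that $C$ has at least two vertices in $\Theta$. Replace $R$ by $\bar R$ whenever $w(R)<t/2$. This preserves the coset, so the result $C'$ is an isometric cycle of weight $t$. It contains at most two $\Theta$-paths.

If $C'$ passes through both $u$ and $v$, its two arcs are shortest $u$-$v$-paths. Then $C'$ is congruent to some $P_i-P_j$, and we are done. Otherwise $C'$ contains one or two $\Theta$-paths.

Suppose it contains one, lying in $G_I$. The rest of $C'$ is a path in $\Theta$ with ends in $\Theta_I$. This path does not contain both $u$ and $v$, so it stays in $\Theta_I$.

Suppose it contains two. They have weight $t/2$ and common ends $x,y$ with $d(x,y)=t/2$. Since $\{x,y\}\ne\{u,v\}$, these ends are inner vertices of different paths $P_i,P_j$. Both $\Theta$-paths then lie in $G_I$ for the unique $I\supseteq\{i,j\}$. ∎

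**Proposition 4.4.** *Property (S) holds.*

*Proof.* We use induction on the number of edges. By Lemma 4.2 we may assume that there is a crowded pair, and we apply Lemma 4.3. Since $k\ge4$, each $G_I$ has fewer edges than $G$. By parts (2) and (3),
$$N:=L_{<t}(G)+\langle\mathcal S\rangle=\sum_I N_I,\qquad N_I=L_{<t}(G_I)+\langle\mathcal S_I\rangle,$$
where $\mathcal S_I$ is a set of cycles of weight $t$ in $G_I$. By induction, $N_I$ is saturated in $Z(G_I)$, and it remains so when any cycles of $\Theta_I$ are added.

Put $A_I:=N_I\cap Z(\Theta_I)$. Part (1) gives an exact sequence
$$0\to Z(\Theta)\Big/\sum_I A_I\ \to\ Z(G)/N\ \to\ \bigoplus_I Z(G_I)/\bigl(N_I+Z(\Theta_I)\bigr)\to0 .$$
The group on the right is torsion-free. The lattice $Z(\Theta)$ consists of the sums $\sum a_iP_i$ with $\sum a_i=0$, and its quotient by any set of differences $P_i-P_j$ is free. So it suffices to show that each $A_I$ is generated by such differences.

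Since $A_I$ is saturated in $Z(\Theta_I)$, this is clear unless $|I|=3$ and $A_I$ has rank one. Say $I=\{1,2,3\}$, and let $a_1P_1+a_2P_2+a_3P_3$ generate $A_I$. The subgroup
$$A_I+\langle P_1-P_2\rangle=\bigl(N_I+\langle P_1-P_2\rangle\bigr)\cap Z(\Theta_I)$$
is saturated in $Z(\Theta_I)$, and the quotient is $\mathbb Z/a_3\mathbb Z$. Hence $|a_3|\le1$, and likewise $|a_1|,|a_2|\le1$. The coefficients sum to zero, so the generator is a difference $P_i-P_j$. ∎

### 4.3 The characterization

**Theorem 4.5.** *For a graph $G$, the following are equivalent:*

1. *$G$ is strongly opt-in.*
2. *For all admissible weights, the minimum cycle bases are the same over every field.*
3. *For all admissible weights, every minimum directed cycle basis is undirected.*
4. *$G$ has no minor isomorphic to $K_6$, $K_{3,4}$ or $Q$.*

*Proof.* Each of (1) and (2) implies (3), and (3) implies (4) by Proposition 3.3.

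Assume (4). By Lemma 3.2 we may take $w>0$. By Proposition 4.4, each subgroup $L_{<t}+\langle\mathcal S\rangle$ is a direct summand of $Z(G)$, so its span has the same dimension over every field. The criterion in Observation 2.2(3) depends only on these dimensions, which proves (2).

In particular, a minimum cycle basis is a basis over $\mathbb F_p$ for every prime $p$. The subgroup it generates therefore has index one, which proves (1). ∎

**Corollary 4.6.** *Strongly opt-in graphs can be recognized in polynomial time by three minor tests. On these graphs, for admissible weights, any minimum cycle basis algorithm over any field returns a minimum integral cycle basis.*

*Proof.* Testing for a fixed minor takes polynomial time [17]. The rest is Theorem 4.5. ∎

## 5 Weak fundamentality of minimum cycle bases

### 5.1 A counting argument

**Definition 5.1 (nearly projective).** A graph is *nearly projective* if it arises from a projective-planar graph by identifying at most one pair of vertices.

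This property passes to subgraphs. It holds whenever $G-e$ is projective-planar for some edge $e$, since one end of $e$ can be detached.

**Lemma 5.2.** *Let $G$ be strongly opt-in and nearly projective. For admissible weights, every minimum cycle basis of $G$ is weakly fundamental.*

*Proof.* Take a counterexample $(G,\mathcal B)$ with the fewest edges. An edge in no cycle could be deleted. If an edge $e$ lay in exactly one cycle $C\in\mathcal B$, then $\mathcal B\setminus\{C\}$ would be a minimum basis of $G-e$ and a smaller counterexample. So $c_{\mathcal B}\ge2$, and $\mu:=\mu(G)\ge2$.

Let $C^*$ be a heaviest cycle of $\mathcal B$, and let $O$ be the set of edges on which $c_{\mathcal B}$ is odd. Modulo 2, the set $O$ is the sum of all cycles of the integral basis $\mathcal B$. It is also an edge-disjoint union of cycles, so one of these has an odd coefficient at $C^*$. That cycle can replace $C^*$ in $\mathcal B$, and hence $w(O)\ge w(C^*)$. Thus
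$$w(\mathcal B)\ge2w(E(G))+w(C^*).\tag{1}$$

Let $G^\circ$ be a projective-planar graph from which $G$ arises, so that $\mu(G^\circ)\ge\mu-1$. Embed each component of $G^\circ$ cellularly in the sphere or the projective plane. The facial walks span $Z(G^\circ)\otimes\mathbb R$ and traverse each edge twice in total. Choose $\mu-1$ independent ones. Each is a sum of cycles of $G$ that use only its edges, and can be exchanged for one of them. We obtain a set $\mathcal F$ of $\mu-1$ independent cycles covering each edge at most twice.

Extend $\mathcal F$ to a basis by a cycle of $\mathcal B$. By (1), this basis is minimum, and $\mathcal F$ covers each edge of positive weight exactly twice. The sum of $\mathcal F$ modulo 2 is therefore supported on edges of weight zero. These form a forest, so the sum vanishes. This contradicts the integrality of all minimum bases. ∎

### 5.2 Structure of 3-connected graphs without $K_{3,4}$ and $Q$ minors

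In this subsection, $G$ is 3-connected and has no $K_{3,4}$ or $Q$ minor. We show that $G$ is nearly projective.

A *3-separation* divides a graph into two edge-disjoint *sides* that share three vertices and each have a further vertex. A 3-connected graph is *internally 4-connected* if one side of every 3-separation is a claw $K_{1,3}$. If such a graph has at least seven vertices, then every 3-vertex cut is independent and leaves exactly two components, one of them a single vertex.

**Lemma 5.3.** *Let $H$ be nonplanar and 3-connected, with no $K_{3,4}$ minor. If $H$ is not internally 4-connected, then it arises from a 3-connected proper minor by replacing a claw with a graph drawn in a disc, the ends of the claw lying on the boundary.*

*Proof.* By [18, (3.5)], each side of a 3-separation either can be drawn in a disc with the three shared vertices on the boundary, or has a $K_{2,3}$ minor whose part of size three is rooted at those vertices. The second alternative cannot hold for both sides.

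Choose a maximal side that can be so drawn and is not a claw. The other side cannot be so drawn, as $H$ is nonplanar. Each shared vertex has at least two edges in that other side, since a single edge could be moved across. Replacing the chosen side by a claw therefore gives a 3-connected proper minor. ∎

We need four of the 35 forbidden minors for the projective plane [2, 6].

- $D_{17}$ consists of two cliques $a_1,\dots,a_4$ and $b_1,\dots,b_4$ and the edges $a_ib_i$.
- $E_{20}$ arises from $D_{17}$ by a $\Delta Y$-exchange on $a_1a_2a_3$, with new vertex $p$.
- $F_4$ arises from $E_{20}$ by a $\Delta Y$-exchange on $b_1b_2b_4$.
- $E_{22}$ has vertices $z,s_1,\dots,s_4,f_1,\dots,f_4$, the edges $zs_i$, and the edges $f_is_j$ for $i\ne j$.

**Lemma 5.4.** *If $G$ is not projective-planar, then it has a $D_{17}$, $E_{20}$ or $E_{22}$ minor.*

*Proof.* A 3-connected graph that is not projective-planar has a 3-connected member of the list of 35 as a minor; see [5]. By Lemma 5.3 and its minimality, a member occurring in $G$ is internally 4-connected. Every internally 4-connected member of the list is one of the four graphs above, $K_{4,4}-e$, $K_{1,2,2,2}$, or a graph obtained from $K_{1,2,2,2}$ by $\Delta Y$-exchanges; see [5, 6].

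Both $K_{4,4}-e$ and $K_{1,2,2,2}$ contain $K_{3,4}$, and exchanges preserve this minor. Contracting $a_1b_1$ and $a_2b_2$ in $F_4$ gives $Q$. ∎

A *split* replaces a vertex of degree four by two adjacent vertices of degree three. If $H$ has maximum degree four and is a minor of $G$, then $G$ contains a subdivision of $H$ or has a split of $H$ as a minor. The paths of a subdivision that represent edges are its *segments*.

Let $H(xy,r)$ arise from $H$ by subdividing $xy$ with a vertex $m$ and joining $m$ to a vertex $r\ne x,y$. If $x$ has degree four and is adjacent to $r$, this graph contains a split of $x$. Call $xy$ *rigid* if no $H(xy,r)$ is a minor of $G$. By 3-connectivity, the segment of a rigid edge is a single edge in every subdivision $\Sigma\subseteq G$ of $H$. Consequently no component of $G-V(\Sigma)$ is adjacent to both its ends, since the segment could be rerouted through that component.

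Table 1 lists graphs that cannot be minors of $G$. There, $E'$ is the split of $E_{22}$ that replaces $z$ by a vertex $u$ adjacent to $s_1,s_2$ and a vertex $v$ adjacent to $s_3,s_4$. We use the rows up to symmetry.

**Table 1.** The two parts of a $K_{3,4}$ or $Q$ minor. Juxtaposed vertices are contracted together.

| Row | Graph | First part | Second part |
|---|---|---|---|
| 1 | $D_{17}(a_1a_2,b_3)$ | $a_1,\ a_2,\ b_3b_4$ | $m,\ a_3,\ a_4,\ b_1b_2$ |
| 2 | $E_{20}+pb_4$ | $p,\ a_4,\ b_1b_2b_3$ | $a_1,\ a_2,\ a_3,\ b_4$ |
| 3 | $E_{20}+a_1b_4$ | $a_1,\ a_2b_2,\ a_3b_3$ | $p,\ a_4,\ b_1,\ b_4$ |
| 4 | $E_{20}+a_1b_2$ | $b_1,\ b_2,\ a_4,\ p$ | $a_1,\ a_2,\ a_3b_3,\ b_4$ |
| 5 | $E_{20}(b_1b_2,a_4)$ | $b_1,\ b_2,\ a_3a_4$ | $m,\ b_3,\ b_4,\ a_1pa_2$ |
| 6 | $E_{20}(a_1a_4,b_4)-a_4b_4$ | $a_1m,\ a_2b_2,\ a_3b_3$ | $p,\ a_4,\ b_1,\ b_4$ |
| 7 | $E_{22}-f_2+f_1s_1$ | $s_1,\ s_2,\ s_3,\ s_4$ | $z,\ f_1,\ f_3,\ f_4$ |
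| 8 | $E_{22}+zf_3+zf_4$ | $z,\ s_1f_2,\ s_2f_1$ | $s_3,\ s_4,\ f_3,\ f_4$ |
| 9 | $E_{22}(s_1f_2,z)-zs_1$ | $m,\ s_2,\ s_3,\ s_4$ | $z,\ s_1f_3f_4,\ f_1,\ f_2$ |
| 10 | $E'+vf_4$ | $s_1,\ s_2,\ v$ | $u,\ f_4,\ s_3f_1f_2,\ s_4f_3$ |
| 11 | $E'(us_1,s_3)$ | $s_3,\ s_2u,\ s_1f_2s_4$ | $m,\ v,\ f_1,\ f_4$ |
| 12 | $E'+us_3+vs_1$ | $s_1,\ s_3,\ s_2f_1s_4$ | $u,\ v,\ f_2,\ f_4$ |

Row 6 is the split of $a_4$ in $E_{20}$, and row 9 is the split of $s_1$ in $E_{22}$.

A split of a vertex in a 4-clique of $D_{17}$ or $E_{20}$ contains the result of a $\Delta Y$-exchange in that clique. For $D_{17}$, this result is $E_{20}$. For $E_{20}$, it is $F_4$, unless the triangle is $b_1b_2b_3$. In that case contracting $a_ib_i$ for $i\le3$ gives a $K_{3,4}$ minor. Thus no split of $E_{20}$ is a minor of $G$.

**Lemma 5.5.** *If $G$ has a $D_{17}$ minor but no $E_{20}$ minor, then $G$ has eight vertices, and $G-e$ is projective-planar for some edge $e$.*

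*Proof.* Splits are excluded, so $G$ contains a subdivision of $D_{17}$. With row 1, it follows that all edges are rigid. A component outside the subdivision would have two neighbours in the same clique, so there is none. Hence $D_{17}$ spans $G$, and $G$ is 4-connected.

If $G-a_1a_2$ is not projective-planar, Lemma 5.4 gives a second partition of $V(G)$ into two 4-cliques. If it divides the original cliques evenly, then $G$ contains $K_{4,4}$. Otherwise it swaps some $a_i$ with some $b_j$. Then $a_i$, $b_j$ and a contracted edge $a_kb_k$ with $k\ne i,j$ form one part of a $K_{3,4}$ minor. ∎

**Lemma 5.6.** *If $G$ is internally 4-connected and has an $E_{22}$ minor, then $G-e$ is projective-planar for some edge $e$.*

*Proof.* By row 9, $G$ contains a subdivision $\Gamma$ of the cube $E_{22}-z$ such that a component $W$ of $G-V(\Gamma)$ is adjacent to all of $S:=\{s_1,\dots,s_4\}$. Choose them with $W$ as large as possible. Let $Y_i$ be the component of $\Gamma-S$ containing $f_i$.

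*The cube.* By rows 8 and 9, we may assume that $W$ has no neighbour in $\bigcup_i Y_i$ except possibly $f_4$. By row 7, no $\Gamma$-path avoiding $W$ joins $Y_i$ to $s_i$ or to another $Y_j$. So for $i\le3$, the set $S-s_i$ is a cut. Hence $S$ is independent, and the neighbours of $f_i$ are exactly $S-s_i$. The same holds for $f_4$ if it is not adjacent to $W$.

Suppose that $f_4$ is adjacent to $W$. A $\Gamma$-path from the interior of a segment at $f_4$ to a vertex outside that segment would let us move the branch vertex away from $f_4$, contrary to row 9. So these segments are edges. This also applies after rerouting, so no other component of $G-V(\Gamma)$ is adjacent to $f_4$.

In either case, a further component of $G-V(\Gamma)$ would have neighbourhood $S-s_i$ for some $i$, by row 7. It would be a third component at a 3-cut, or it could replace $f_4$ and enlarge $W$. Therefore $G-W$ is the cube.

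Now take a tree in $G[W\cup S]$ whose set of leaves is $S$.

*Case 1: every such tree is a subdivided star.* Let $z$ be the centre. No path leaves the interior of a ray for another ray, by the case assumption, or for $f_4$, by rows 7 and 9. So the rays are edges, also after rerouting. A component of $W-z$ could then be adjacent only to $z$ and $f_4$. Hence $W=\{z\}$.

*Case 2: some such tree has two branch vertices.* We may assume that it consists of an $s_1$-$s_2$-path $P$, an $s_3$-$s_4$-path $P'$, and a path $M$ from $u\in P$ to $v\in P'$. Choose it with $M$ shortest, and let $\Sigma$ be the resulting subdivision of $E'$. Rows 7, 9, 10 and 11 give the following facts.

- (i) No $\Sigma$-path joins $f_4$ to a vertex of $W$ other than $u$.
- (ii) No $\Sigma$-path with an end in $W$ joins $P-u$ to $P'-v$.
- (iii) A component of $G-V(\Sigma)$ adjacent to $v$ and to $P-u$ has all its neighbours in $P+v$. One adjacent to $u$ and to $P'-v$ has all its neighbours in $P'+u$.

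A $\Sigma$-path from the interior of $M$ to $P-u$ or $P'-v$ would shorten $M$. So $M$ is an edge, by (i) and 3-connectivity.

Suppose that a $\Sigma$-path $R$ joins $v$ to $P-u$. By (iii), any $\Sigma$-path from $u$ to $P'-v$ or to $f_4$ is disjoint from $R$. The first kind gives row 12. The second gives row 9, with $u$ and $v$ in the roles of $m$ and $z$. So neither exists, and $\{s_1,s_2,v\}$ defines a 3-separation with $P\cup M\cup R$ on one side and the cube on the other. This contradicts internal 4-connectivity.

Thus there is no such $R$, and $\{u,s_3,s_4\}$ is a cut. It is independent and cuts off only $v$. By (i)–(iii) and row 9, every component of $W-\{u,v\}$ has neighbourhood $\{u,s_1,s_2\}$. If there were one, this cut would be independent, and would therefore cut off at least two vertices of $P$. Hence $W=\{u,v\}$.

We conclude that $G$ is $E_{22}$, $E_{22}+zf_4$, $E'$ or $E'+uf_4$. Embed $K_6$ in the projective plane, labelled so that the neighbours of $s_4$ appear in the order $s_2,s_1,s_3,u,f_4$. Insert $f_3$, $f_2$ and $v$ into the faces $s_4s_2s_1$, $s_4s_1s_3$ and $s_4s_3u$, and subdivide $s_2s_3$ by $f_1$. This embeds $E'+uf_4-f_1s_4$, which has $G-f_1s_4$ as a minor. ∎

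**Lemma 5.7.** *If $G$ is internally 4-connected and has an $E_{20}$ minor but no $E_{22}$ minor, then $G-e$ is projective-planar for some edge $e$.*

*Proof.* The graph $G$ contains a subdivision $\Sigma$ of $E_{20}$. The edges $b_ib_j$ and $a_4b_4$ are rigid. Indeed, the excluded splits and rows 2–5 cover all cases except $E_{20}(b_1b_2,p)$, which contains $E_{22}$ after $a_3b_3$ is contracted. So $K:=\{b_1,\dots,b_4\}$ is a clique, and $e:=a_4b_4$ is an edge. By rigidity and rows 2 and 3, the vertex $b_4$ has degree four.

The graph $G-e$ is 3-connected, because $\Sigma-e$ contains three internally disjoint paths between the ends of $e$. Suppose that it is not projective-planar. By Lemmas 5.4 and 5.5, it contains a subdivision $\Sigma'$ of $E_{20}$, with corresponding clique $K'$. We have $b_4\notin K'$, by its degree. If $K'$ contained $b_1,b_2,b_3$, then $b_4$ would lie outside $\Sigma'$ and violate rigidity. So $|K\cap K'|\le2$.

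All vertices of $K\cup K'$ have degree at least four. By internal 4-connectivity and Menger's theorem, there are disjoint $K$-$K'$-paths $R_1,\dots,R_4$. Denote the ends of $R_i$ by $k_i\in K$ and $k_i'\in K'$; they may coincide. Let $M$ be a component of $G-(K\cup K')$.

We claim that $M$ has two neighbours in $K'\setminus K$. Otherwise $M$ is a component of $G-K-b$ for some $b\in K'\setminus K$, and it has at least two neighbours in $K$. The component of $G-K-b$ containing the rest of $K'\setminus K$ also has two neighbours in $K$, by the paths $R_i$. One of these two components, say $M^*$, avoids the subdivided $K_{2,3}$ in $\Sigma-K$, since that subgraph is 2-connected.

By rigidity, $M^*$ meets $\Sigma$, so it meets a segment $a_ib_i$ with $i\le3$. It meets only one, because such a segment passes through $b$. Contracting $M^*$ along this segment into $a_i$ creates an edge $a_ib_j$ with $j\ne i$, contrary to rows 3 and 4. This proves the claim. By symmetry, $M$ also has two neighbours in $K\setminus K'$.

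If $M$ meets no $R_i$ but is adjacent to both ends of a nontrivial one, reroute that path through $M$. After renumbering, one of the following cases occurs.

- A connected subset of $M$ avoids $R_3$ and $R_4$ and is adjacent to four distinct vertices $k_1,k_1',k_2,k_2'$. This includes the case that $M$ meets two of the paths. The subset, $R_3$ and $R_4$ form one part of a $K_{3,4}$ minor.
- $M$ meets only $R_1$ and is adjacent to $k_2\notin K'$ and $k_3'\notin K$. Then $M,R_4,k_3,k_2'$ and $k_1,k_2,k_1',k_3'$ are the parts of a $Q$ minor.
- $M$ meets no $R_i$, the cliques are disjoint, and $M$ is adjacent to $k_1,k_2,k_3',k_4'$. This gives row 1.

Each case is a contradiction. ∎

**Proposition 5.8.** *Every 3-connected graph with no $K_{3,4}$ or $Q$ minor is nearly projective.*

*Proof.* We may assume that the graph is not projective-planar. If it is internally 4-connected, Lemmas 5.4–5.7 apply.

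Otherwise, the minor given by Lemma 5.3 is nearly projective by induction. We may assume that the identified vertex is not the centre of the claw. Indeed, one preimage of the centre would have at most one edge, and that edge can be detached at its other end instead. Now draw the disc in a thin neighbourhood of the claw. ∎

### 5.3 The characterization for 3-connected graphs

**Theorem 5.9.** *For a 3-connected graph $G$, the following are equivalent:*

1. *For all admissible weights, every minimum cycle basis is weakly fundamental.*
2. *$G$ is strongly opt-in.*
3. *$G$ has no minor isomorphic to $K_6$, $K_{3,4}$ or $Q$.*

*Proof.* Weakly fundamental bases are integral, so (1) implies (2). Statements (2) and (3) are equivalent by Theorem 4.5. Together they imply (1), by Proposition 5.8 and Lemma 5.2. ∎

The connectivity assumption cannot be dropped.

**Example 5.10.** In $E_{22}$, write $[ij\,|\,a,b]$ for the cycle $s_i\,a\,s_j\,b$, and consider
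$$[12|z,f_4],\ [13|f_2,f_4],\ [12|z,f_3],\ [14|f_2,f_3],\ [34|z,f_2],\ [24|f_1,f_3],\ [34|z,f_1],\ [23|z,f_1].$$
Each of these cycles has an edge lying in no later one, so they form a basis. They cover $f_4s_2$ and $f_4s_3$ once, and every other edge at least twice.

Let $G$ consist of two copies of $E_{22}$ that share only $s_2$ and $s_3$. It has 16 vertices, cycle rank 17 and girth four. Take the eight cycles in each copy, together with the 4-cycle through $s_2$, $s_3$ and the two copies of $f_4$. For unit weights this is a minimum cycle basis. It covers every edge at least twice, so it is not weakly fundamental.

Nevertheless, $G$ is strongly opt-in. The members of $\mathcal Y$ are 3-connected, so it suffices to exclude them from $E_{22}+s_2s_3$. This graph has cycle rank nine, which excludes $K_6$. In a model of $Q$ or $K_{3,4}$, every branch set avoiding $z,s_1,\dots,s_4$ is a single vertex $f_i$. These singletons represent pairwise nonadjacent vertices of degree three.

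A model of $Q$ needs three singletons, but $Q$ has no three such vertices. A model of $K_{3,4}$ needs at least two, which places all $s_i$ in the three branch sets of the smaller part. Two of them, say $s_1$ and $s_2$, share a branch set. Then $f_3$ and $f_4$ are not singletons, and there are at most six branch sets.

## 6 Conclusion and future directions

We showed that all minimum cycle bases of a graph are integral, for all admissible weights, exactly when the graph excludes $K_6$, $K_{3,4}$ and $Q$ as minors (Theorem 4.5). Whenever integrality can fail, it already fails for a basis of index two coming from the projective plane. For 3-connected graphs, the same condition makes all minimum cycle bases weakly fundamental (Theorem 5.9).

Three questions remain open. Example 5.10 shows that weak fundamentality has at least one further forbidden minor, and we have not determined the full list. Proposition 3.3 uses edges of weight zero, so the class defined by strictly positive weights may be larger. Finally, one can ask when every minimum *undirected* cycle basis is integral. Excluding $\mathcal Y$ is sufficient for this, but the bases of Example 3.1 are no longer obstructions.
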